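\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\gen}{\mathcal{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\set}{\mathsf{set}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\GC}{\mathsf{GC}}
\newcommand{\WGC}{\mathsf{WGC}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\cl}[1]{\langle #1\rangle}

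\title{Representative Language Generation with Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peale, Raman, and Reingold (2025) call a generator representative if its outputs match the group proportions of its data. They characterize representative uniform and non-uniform generation when the groups partition the example space. We remove the partition assumption, and characterize representative uniform generation, non-uniform generation, and generation in the limit for every hypothesis class and every collection of groups. For groups of finite VC dimension the answer is purely combinatorial, and is given by a ``cell closure dimension'' that inspects boundedly many groups at a time. Our bound is optimal both in the order of the number of groups inspected and in the exponent of the error. It follows that groups of finite VC dimension can be represented exactly when their $k$-wise intersections can be represented along with them, a statement that fails for general groups. We also show that the finite support assumption does not suffice for non-uniform generation, and determine which collections of groups can be represented for all countable classes. This answers the three questions of Peale et al.\ on richer collections of groups.
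\end{abstract}

\section{Introduction}

In the model of language generation due to Kleinberg and Mullainathan \cite{KM24}, an adversary lists the strings of an unknown language, and a generator must eventually produce strings of that language that have not been listed. Nothing in this goal asks the outputs to resemble the data. Peale, Raman, and Reingold \cite{PRR25} added such a requirement. They fix a collection $\calA$ of groups and let the generator output a distribution. At each step, the mass given to every group must be within $\alpha$ of that group's share of the examples seen so far.

The main theorem of \cite{PRR25} concerns \emph{uniform} generation, in which a fixed number of examples must suffice for all languages in a class $\calH$. When $\calA$ is a partition, they prove that this can be done with representation if and only if a quantity called the Group Closure dimension is finite at every scale. They deduce a characterization of non-uniform generation, again for partitions. For overlapping groups they give a sufficient condition, \emph{finite support}, for generating a countable class in the limit.

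\paragraph{Overlapping Groups.} Groups defined by topic, dialect, or demographic attributes usually overlap. Accordingly, \cite{PRR25} ask three questions. What characterizes representative uniform and non-uniform generation for overlapping groups? Does finite support make finite classes uniformly generatable, and countable classes non-uniformly generatable, with representation? If it does not, what are the minimal assumptions that do?

One cannot answer these by passing to the partition that the groups induce. Consider the language $\N$ and the groups $\{i,i+1,\dots\}$ for $i\in\N$. The induced partition consists of singletons, which are easy to represent: spread the output over many new numbers. The groups themselves cannot be represented. After the examples $1,\dots,t$, every new number lies in a group that contains none of the data. More generally, the obstruction may be visible in no single group, and only in an average of many.

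\subsection{Main Contributions}

We answer all three questions. Like the characterizations of \cite{PRR25}, our results are information-theoretic.

\paragraph{Representative Uniform and Non-uniform Generation.} Our starting point is the \emph{Weighted Group Closure dimension} $\WGC_\alpha$ (Definition~\ref{def:wgc}). It is the size of the largest sample that some weighted average of groups and complements separates, by more than $\alpha$, from all new points known to be valid. For partitions it equals the Group Closure dimension.

\begin{informal}[Informal Statement of Theorem~\ref{thm:uniform}]
For arbitrary $\calH$ and $\calA$, representative uniform generation is possible if and only if $\WGC_\alpha(\calH,\calA)<\infty$ for all $\alpha>0$.
\end{informal}

This is a consequence of minimax duality. Our main result is that the weights and proportions can be eliminated whenever $\calA$ has finite VC dimension, as do all partitions, all finite collections, and families such as boxes and halfspaces. An \emph{$m$-cell} is an intersection of at most $m$ sets, each a group, the complement of a group, or a pointwise limit of such sets. The \emph{Cell Closure dimension} $\CC_m$ is the largest number of examples from one $m$-cell that can be shown without revealing a further valid point of that cell.

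\begin{informal}[Informal Statement of Theorem~\ref{thm:cells}]
If $\calA$ has dual VC dimension at most $d$, then
\[
\CC_{\lceil 1/\alpha\rceil-1}\ \le\ \WGC_\alpha\ \le\ \widetilde O_d(\alpha^{-d})\cdot \CC_{O((d/\alpha)\log(4/\alpha))}.
\]
Thus representative uniform generation is possible if and only if $\CC_m(\calH,\calA)<\infty$ for all $m$.
\end{informal}

The exponent $d$ in the upper bound is optimal, and for $d\ge 3$ so is the order of the subscript (Lemma~\ref{lem:tight}). Both theorems have non-uniform counterparts (Theorem~\ref{thm:nonuniform}).

\paragraph{Representative Generation in the Limit.} Theorem~\ref{thm:limit} gives both kinds of characterization for generation in the limit, without assuming that $\calH$ is countable. It builds on the finite witnesses that Li, Han, Jiang, and Gao \cite{LHJG26} introduced for generation without groups. The three cell characterizations have a common consequence.

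\begin{informal}[Informal Statement of Corollary~\ref{cor:intersections} and Lemma~\ref{lem:barrier}]
Under each of the three notions of generation, if groups of finite VC dimension can be represented, then so can all Boolean combinations of $k$ of them, for any fixed $k$. Without the VC assumption this fails for $k=2$ and a single language.
\end{informal}

\paragraph{Minimal Assumptions.} Finite support does not imply representative non-uniform generation, even for two languages and a partition (Corollary~\ref{cor:separation}). Corollary~\ref{cor:countable} gives the exact condition on a pair $(\calH,\calA)$ with $\calH$ countable. If the assumption is to be placed on $\calA$ alone, there is a dichotomy.

\begin{informal}[Informal Statement of Theorem~\ref{thm:dichotomy}]
If $\calA$ becomes finite after changing a bounded number of points in each group, then every countable class is non-uniformly generatable with representation. Otherwise, some single language cannot be generated in the limit with any representation error below $1$.
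\end{informal}

\section{Related Works}

\paragraph{Language Generation.} The model of \cite{KM24} modifies Gold's identification in the limit \cite{Gol67}. Li, Raman, and Tewari \cite{LRT25} characterize uniform generation by the Closure dimension, and non-uniform generation by increasing unions of classes of finite Closure dimension. Countable classes are non-uniformly generatable \cite{LRT25,CP25a}. Generation in the limit for arbitrary classes was characterized in \cite{LHJG26}. Our Lemma~\ref{lem:normal} is their normalization theorem, adapted to generators whose outputs are distributions with possibly infinite support. The underlying idea of a locking sequence is due to Blum and Blum \cite{BB75}.

\paragraph{Representation and Breadth.} The closest work is \cite{PRR25}, whose model we use unchanged. Charikar and Pabbaraju \cite{CP25b} study Pareto-optimal non-uniform generation times, including a representative version for finitely many groups. Breadth \cite{KMV25} and density \cite{KW25} measure how much of the language is covered, rather than how the output compares with the data. We know of no earlier characterization of representative generation for overlapping groups.

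\paragraph{Multigroup Fairness.} Representation is a generative analogue of multigroup fairness \cite{HKRR18,KNRW18}. Kearns et al.\ \cite{KNRW18} point out that a classifier can be fair to each group and unfair to intersections of groups. The same holds for a particular generator. Corollary~\ref{cor:intersections} concerns existence: under a VC assumption, some other generator also represents the intersections.

\paragraph{Duality and $\varepsilon$-Nets.} The use of minimax to turn many distinguishers into one averaged distinguisher is familiar from the dense model theorem \cite{RTTV08}. Sparsifying a minimax solution through the dual VC dimension appears in the compression scheme of Moran and Yehudayoff \cite{MY16}, and rounding a fractional cover by an $\varepsilon$-net is standard \cite{BG95}. We use these ideas in Lemmas~\ref{lem:duality} and~\ref{lem:key}.

\section{Preliminaries}

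The example space $\calX$ is countably infinite. We identify a hypothesis with its support, so a class $\calH$ is a family of subsets of $\calX$, called languages. Every language is assumed infinite, which is the UUS property of \cite{LRT25,PRR25}. A collection of groups is a nonempty family $\calA\subseteq 2^{\calX}$. Neither $\calH$ nor $\calA$ need be countable. We do not ask the groups to cover $\calX$, since adding $\calX$ as a group changes nothing. We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, and logarithms are natural.

A \emph{sample} is a nonempty finite set $S\subseteq\calX$. We write $u_S$ for the uniform distribution on $S$ and $\E_S f$ for the average of $f$ over $S$. The \emph{closure} $\cl{S}_\calH$ is the intersection of all $h\in\calH$ containing $S$, or $\bot$ if there is none. For distributions $\mu,\mu'$ on $\calX$, let
\[
\|\mu-\mu'\|_\calA:=\sup_{A\in\calA}|\mu(A)-\mu'(A)|.
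\]

\subsection{Representative Generation}

A \emph{generator} $\gen$ maps each nonempty finite sequence $\sigma$ over $\calX$ to a distribution on $\calX$. Let $\set(\sigma)$ be the set of entries of $\sigma$. The generator is \emph{$\alpha$-representative} if $\|\gen(\sigma)-u_{\set(\sigma)}\|_\calA\le\alpha$ for all $\sigma$. It is \emph{consistent with $h$ on $\sigma$} if $\supp(\gen(\sigma))\subseteq h\setminus\set(\sigma)$.

\begin{definition}[Representative Generatability \cite{PRR25}]
The pair $(\calH,\calA)$ is $\alpha$-representatively
\begin{itemize}
\item \emph{non-uniformly generatable} if there are an $\alpha$-representative $\gen$ and numbers $n_h\in\N$ such that, for all $h\in\calH$, $\gen$ is consistent with $h$ on every $\sigma$ with $\set(\sigma)\subseteq h$ and $|\set(\sigma)|\ge n_h$;
\item \emph{uniformly generatable} if moreover all $n_h$ can be taken equal to one number, the \emph{sample complexity};
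\item \emph{generatable in the limit} if there is an $\alpha$-representative $\gen$ that, for all $h\in\calH$ and all enumerations of $h$ (repetitions allowed), is consistent with $h$ on all but finitely many prefixes.
\end{itemize}
We omit $\alpha$ when the property holds for every $\alpha>0$.
\end{definition}

\subsection{Literals, Tests, and Cells}

Give $2^{\calX}$ the product topology, in which it is compact and metrizable.

\begin{definition}[Literals, Tests, and Cells]
Let $\calL$ be the topological closure of $\{A,\ \calX\setminus A: A\in\calA\}$. Its members are \emph{literals}. Equivalently, $B$ is a literal if on each finite subset of $\calX$ it agrees with some group or the complement of some group. A \emph{test} is a function
\[
f_\nu(x):=\nu\{B\in\calL:x\in B\},
\]
where $\nu$ is a Borel probability measure on $\calL$. An \emph{$m$-cell} is an intersection of at most $m$ literals, the empty intersection being $\calX$.
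\end{definition}

The complement of a literal is a literal. Taking the closure adds nothing when $\calA$ is finite, and adds at most $\emptyset$ and $\calX$ when $\calA$ is a partition.

The \emph{atoms} of a family of sets are the classes of points that belong to exactly the same members of the family. The \emph{dual VC dimension} of $\calA$ is the supremum of all $k$ such that some $k$ groups have $2^k$ atoms. It is finite if and only if the VC dimension of $\calA$ is finite \cite{Ass83}. Having $2^k$ atoms is witnessed by finitely many points and is unaffected by complementation, so $\calL$ has the same dual VC dimension as $\calA$. We use three classical facts.

\begin{fact}[Sauer's Lemma \cite{Sau72}]\label{fact:sauer}
In a family of dual VC dimension at most $d$, where $d\ge1$, any $r\ge d$ sets have at most $(er/d)^d$ atoms.
\end{fact}

\begin{fact}[$\varepsilon$-Net Theorem \cite{HW87,BEHW89}]\label{fact:net}
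There is an absolute constant $K_0\ge1$ with the following property. Let $\calR$ be a countable family of events in a probability space, of VC dimension at most $D$, where $D\ge 1$, and let $0<t\le1$. Then some set of at most $K_0(D/t)\log(2/t)$ points meets every member of $\calR$ of probability greater than $t$.
\end{fact}

\begin{fact}[$\varepsilon$-Net Lower Bound \cite{KPW92}]\label{fact:kpw}
There is an absolute constant $\kappa>0$ with the following property. For every $D\ge2$ and all sufficiently small $\varepsilon>0$, there are a finite set $V$ and a family $\calR\subseteq2^V$ of VC dimension at most $D$, with $|R|\ge\varepsilon|V|>0$ for all $R\in\calR$, such that no set of at most $\kappa(D/\varepsilon)\log(1/\varepsilon)$ points meets every member of $\calR$.
\end{fact}

\section{Characterizing Uniform and Non-uniform Generation with Overlapping Groups}

\subsection{Representative Uniform Generation}

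For a sample $S$ and a set $U\subseteq\calX$ of permitted outputs, define
\[
\gap(S,U):=\sup_{\text{tests }f}\Bigl(\E_S f-\sup_{y\in U}f(y)\Bigr),\qquad \gap(S,\emptyset):=\infty .
\]
Enlarging $U$ cannot increase the gap.

\begin{definition}[Weighted Group Closure Dimension]\label{def:wgc}
For $\alpha>0$, $\WGC_\alpha(\calH,\calA)$ is the supremum of $|S|$ over all samples $S$ with $\cl{S}_\calH\ne\bot$ and $\gap(S,\cl{S}_\calH\setminus S)>\alpha$. It is $0$ if there is no such sample.
\end{definition}

The gap is the best error that a distribution on $U$ can approach.

\begin{lemma}[Duality]\label{lem:duality}
For every sample $S$ and nonempty $U\subseteq\calX$,
\[
\gap(S,U)=\inf\bigl\{\|\mu-u_S\|_\calA:\supp(\mu)\subseteq U\bigr\}.
\]
If $\calA$ is finite or a partition, $\alpha>0$, and $\gap(S,U)\le\alpha$, then some $\mu$ supported on $U$ has $\|\mu-u_S\|_\calA\le\alpha$.
\end{lemma}

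\begin{theorem}[Representative Uniform Generatability for Arbitrary Groups]\label{thm:uniform}
Let $\calH$ and $\calA$ be arbitrary and let $\alpha>0$.
\begin{itemize}
\item[(1)] Every $\alpha$-representative uniform generator has sample complexity greater than $\WGC_\alpha(\calH,\calA)$.
\item[(2)] If $\WGC_\alpha(\calH,\calA)<\infty$, then for every $\beta>\alpha$ there is a $\beta$-representative uniform generator with sample complexity $\WGC_\alpha(\calH,\calA)+1$. If $\calA$ is finite or a partition, one may take $\beta=\alpha$.
\end{itemize}
In particular, $(\calH,\calA)$ is representatively uniformly generatable if and only if $\WGC_\alpha(\calH,\calA)<\infty$ for all $\alpha>0$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:uniform}. There we also check that, for a partition, $\WGC_\alpha$ equals the Group Closure dimension $\GC_\alpha$. Hence Theorem~\ref{thm:uniform} contains the characterization of \cite{PRR25}.

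\begin{remark}
The $\ell_1$ distance between the group probabilities of a partition is twice the supremum distance over all unions of parts. Our results for arbitrary groups therefore also cover, for partitions, the $\ell_1$ version of representation proposed in \cite{PRR25}.
\end{remark}

The definition of $\WGC_\alpha$ ranges over all measures on literals. We now replace it by a quantity that involves only counting.

\begin{definition}[Cell Closure Dimension]
$\CC_m(\calH,\calA)$ is the supremum of $|S|$ over all samples $S$ such that $\cl{S}_\calH\neq\bot$ and $\cl{S}_\calH\cap C=S$ for some $m$-cell $C$. It is $0$ if there is no such sample.
\end{definition}

The sequence $\CC_m$ is non-decreasing in $m$, and $\CC_0$ is the Closure dimension of \cite{LRT25}. For $d\ge1$ and $\alpha\in(0,1)$, put $K:=40eK_0$ and
\begin{equation}\label{eq:params}
m(d,\alpha):=\Bigl\lceil \frac{Kd}{\alpha}\log\frac4\alpha\Bigr\rceil,\qquad
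M(d,\alpha):=\Bigl(\frac K\alpha\log\frac4\alpha\Bigr)^{d}\log\frac4\alpha .
\end{equation}

\begin{theorem}[Cell Characterization of Representative Uniform Generatability]\label{thm:cells}
Let $\calH$ and $\calA$ be arbitrary and let $\alpha\in(0,1)$.
\begin{itemize}
\item[(1)] $\CC_k(\calH,\calA)\le\WGC_\alpha(\calH,\calA)$ for all integers $1\le k<1/\alpha$.
\item[(2)] If $\calA$ has dual VC dimension at most $d$, where $d\ge 1$, then
\[
\WGC_\alpha(\calH,\calA)\le M(d,\alpha)\cdot\CC_{m(d,\alpha)}(\calH,\calA).
\]
\end{itemize}
In particular, if $\calA$ has finite VC dimension, then $(\calH,\calA)$ is representatively uniformly generatable if and only if $\CC_m(\calH,\calA)<\infty$ for all $m\in\N$.
\end{theorem}

The theorem rests on two lemmas that make no reference to $\calH$. The first says that a cell containing most of the sample and no permitted output forces a gap.

\begin{lemma}\label{lem:onecell}
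If $k\ge1$ and $C$ is a $k$-cell disjoint from $U$, then $\gap(S,U)\ge 1/k-|S\setminus C|/|S|$ for every sample $S$.
\end{lemma}

\begin{proof}
We may assume $U\ne\emptyset$. Then $C\neq\calX$, so $C$ is an intersection of $j$ literals with $1\le j\le k$. The average of their indicators is a test that equals $1$ on $C$ and is at most $1-1/k$ on $U$. Its average over $S$ is at least $1-|S\setminus C|/|S|$.
\end{proof}

The second is a converse. It says that such cells are the only source of a gap.

\begin{lemma}[From Tests to Cells]\label{lem:key}
Let $\calA$ have dual VC dimension at most $d$, where $d\ge1$. Let $\alpha\in(0,1)$, $m=m(d,\alpha)$, and $M=M(d,\alpha)$. Let $S$ be a sample, $U\subseteq\calX$, and $c\ge0$. If every $m$-cell disjoint from $U$ contains at most $c$ points of $S$, and $|S|>cM$, then $\gap(S,U)\le\alpha$.
\end{lemma}

\begin{proof}
The cell $\calX$ contains more than $c$ points of $S$, so $U\neq\emptyset$. Fix a test $f=f_\nu$. Let $\theta:=\sup_U f$, $\ell:=\log(4/\alpha)$, and
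\[
S_t:=\{x\in S:f(x)>\theta+t\}\qquad\text{for }\alpha/2\le t\le1 .
\]
We will cover each $S_t$ by a small number of cells disjoint from $U$.

\paragraph{Step 1: The separating events have small VC dimension.} For $x,y\in\calX$, let $R_{x,y}:=\{B\in\calL:x\in B,\ y\notin B\}$. These are countably many clopen subsets of $\calL$. Given $10d$ literals, the trace of $R_{x,y}$ on them is determined by the atoms containing $x$ and $y$. By Fact~\ref{fact:sauer} there are at most $(10e)^{2d}<2^{10d}$ traces. So the family $\{R_{x,y}\}$ has VC dimension less than $10d$.

\paragraph{Step 2: Covering $S_t$ by cells.} Let $r:=\lceil10K_0(d/t)\log(2/t)\rceil$. Then $d\le r\le20K_0d\ell/t\le m$. By Fact~\ref{fact:net}, there are literals $B_1,\dots,B_r$, not necessarily distinct, such that every $R_{x,y}$ with $\nu(R_{x,y})>t$ contains one of them. For $x\in S_t$ and $y\in U$ we have
\[
\nu(R_{x,y})\ge f(x)-f(y)>t,
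\]
so $x$ and $y$ lie in different atoms of $B_1,\dots,B_r$. Each atom that meets $S_t$ is therefore an $m$-cell disjoint from $U$, and contains at most $c$ points of $S$. Fact~\ref{fact:sauer} now gives
\[
|S_t|\le c\,(er/d)^d\le c\,(20eK_0\ell/t)^d .
\]

\paragraph{Step 3: Integrating over $t$.} Since $f-\theta\le1$, each $x\in S$ satisfies $f(x)-\theta\le\alpha/2+\int_{\alpha/2}^1\mathbf 1[x\in S_t]\,dt$. Also $\int_{\alpha/2}^1t^{-d}\,dt\le(2/\alpha)^{d-1}\int_{\alpha/2}^1t^{-1}\,dt\le(2/\alpha)^{d-1}\ell$. Averaging over $S$,
\[
\E_Sf-\theta\le\frac\alpha2+\frac{c}{|S|}(20eK_0\ell)^d\Bigl(\frac2\alpha\Bigr)^{d-1}\ell
=\frac\alpha2\Bigl(1+\frac{cM}{|S|}\Bigr)\le\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
For (1), suppose $\cl{S}_\calH\cap C=S$ for a $k$-cell $C$. Then $C$ contains $S$ and is disjoint from $\cl{S}_\calH\setminus S$. By Lemma~\ref{lem:onecell}, the gap is at least $1/k>\alpha$.

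For (2), we first claim that for every sample $S$ with $\cl{S}_\calH\ne\bot$, every $m$, and every $m$-cell $C$,
\begin{equation}\label{eq:restrict}
\cl{S}_\calH\cap C\subseteq S\quad\Longrightarrow\quad|S\cap C|\le\CC_m(\calH,\calA).
\end{equation}
Indeed, if $S':=S\cap C$ is nonempty, then $S'\subseteq\cl{S'}_\calH\cap C\subseteq\cl{S}_\calH\cap C=S'$. Now take $m=m(d,\alpha)$ and $c=\CC_m(\calH,\calA)$, which we may assume finite. By \eqref{eq:restrict} and Lemma~\ref{lem:key}, $\gap(S,\cl{S}_\calH\setminus S)\le\alpha$ whenever $|S|>c\,M(d,\alpha)$. This proves (2). The final assertion follows from (1), (2), and Theorem~\ref{thm:uniform}.
\end{proof}

Neither parameter in \eqref{eq:params} can be improved substantially, even at the expense of the other.

\begin{lemma}[Tightness of Theorem~\ref{thm:cells}]\label{lem:tight}
Each of the following holds for some class $\calH$ and some finite $\calA$ of dual VC dimension at most $d$.
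\begin{itemize}
\item[(1)] Given $d,r\ge1$: $\CC_m\le1$ for all $m$, while $\WGC_\alpha\ge r^d$ for all $\alpha<1/(2rd)$.
\item[(2)] Given $d\ge3$ and sufficiently small $\alpha$: $\CC_m=0$ for all $m\le\kappa\frac{d-1}{2\alpha}\log\frac1{2\alpha}$, while $\WGC_\alpha=\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Form $\calX$ by placing one point at each position of $[2r+1]^d$ whose coordinates are all even, and countably infinitely many points at every other position. Let $S$ be the set of $r^d$ points of the first kind, and let $p_i(x)$ be the $i$th coordinate of the position of $x$. Take $\calH=\{\calX\}$ and the groups $\{p_i\ge j\}$. Among any $d+1$ groups two are nested, so the dual VC dimension is at most $d$.

Each cell consists of all points positioned in some box. A box with two or more positions includes one with an odd coordinate, so a finite cell has at most one point. Thus $\CC_m\le1$. Next, average the indicators of the $2rd$ literals $\{p_i\ge2j\}$ and $\{p_i\le2j\}$ for $i\in[d]$ and $j\in[r]$. At a point with $s$ even coordinates this test equals $1/2+s/(2rd)$. Hence $\gap(S,\calX\setminus S)\ge1/(2rd)$.

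(2) Take $(V,\calR)$ from Fact~\ref{fact:kpw} with $D=d-1$ and $\varepsilon=2\alpha$. Let $U:=\calR\times\N$, $\calX:=\N\sqcup U$, and $\calH:=\{[n]\cup U:n\in\N\}$. The groups are $A_v:=\{(R,j)\in U:v\in R\}$ for $v\in V$. Their dual VC dimension is the VC dimension of $\calR\cup\{\emptyset\}$, which is at most $d$.

An $m$-cell that meets $\N$ is an intersection of complements of at most $m$ groups $A_v$. For $m$ as stated, some $R\in\calR$ avoids all of these $v$, so the cell meets $U$. A cell that meets $U$ contains a whole set $\{R\}\times\N$. Since every closure contains $U$, we get $\CC_m=0$. Finally, the test $|V|^{-1}\sum_v\mathbf 1[x\notin A_v]$ equals $1$ on $[n]$ and is at most $1-2\alpha$ on $\cl{[n]}_\calH\setminus[n]=U$. As $n$ is arbitrary, $\WGC_\alpha=\infty$.
\end{proof}

\subsection{Representative Non-uniform Generation}

The non-uniform case reduces to the uniform one by the increasing-union argument of \cite{LRT25,PRR25}.

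\begin{theorem}[Representative Non-uniform Generatability for Arbitrary Groups]\label{thm:nonuniform}
A pair $(\calH,\calA)$ is representatively non-uniformly generatable if and only if, for every $\alpha>0$, $\calH$ is the union of a sequence $\calH_1\subseteq\calH_2\subseteq\cdots$ with $\WGC_\alpha(\calH_i,\calA)<\infty$ for all $i$. If $\calA$ has finite VC dimension, this holds if and only if, for every $m\in\N$, $\calH$ is the union of such a sequence with $\CC_m(\calH_i,\calA)<\infty$ for all $i$.
\end{theorem}

\begin{proof}
Given an $\alpha$-representative non-uniform generator, let $\calH_i:=\{h:n_h\le i\}$. Theorem~\ref{thm:uniform}(1) gives $\WGC_\alpha(\calH_i,\calA)<i$.

Conversely, given the sequence, let $\gen_i$ be a $2\alpha$-representative uniform generator for $\calH_i$, with sample complexity $n_i$. On an input with $n$ distinct entries, run $\gen_i$ for the largest $i\le n$ with $n_i\le n$, and output the empirical distribution if there is no such $i$. This generator is $2\alpha$-representative. If the target lies in $\calH_j$ and $n\ge\max\{j,n_j\}$, then the chosen $i$ is at least $j$, so the output is consistent. The second equivalence follows by applying Theorem~\ref{thm:cells} to each $\calH_i$.
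\end{proof}

\section{Generation in the Limit with Overlapping Groups}

In the limit, a generator can postpone considering a language until certain of its elements have appeared. Following \cite{LHJG26}, a \emph{witness assignment} $T$ chooses a finite set $T_h\subseteq h$ for each $h\in\calH$, and $h$ is \emph{active} at a sample $S$ if $T_h\subseteq S\subseteq h$. When some language is active at $S$, we write $\cl{S}_T$ for the intersection of the active languages.

\begin{definition}[Compatible Witnesses]
An assignment $T$ is \emph{$\alpha$-compatible} if $\gap(S,\cl{S}_T\setminus S)\le\alpha$ for every sample $S$ at which some language is active.

An assignment $T$ together with thresholds $n_h\in\N$ is \emph{$m$-cell compatible} if, for every sample $S$ and $m$-cell $C$, the family
\[
\calF(S,C):=\{h\in\calH:\ T_h\subseteq S\subseteq h,\ \ n_h\le|S\cap C|\}
\]
is either empty or has a common point in $C\setminus S$.
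\end{definition}

\begin{theorem}[Characterization of Representative Generatability in the Limit]\label{thm:limit}
Let $\calH$ and $\calA$ be arbitrary and let $\alpha>0$.
\begin{itemize}
\item[(1)] If $(\calH,\calA)$ is $\alpha$-representatively generatable in the limit, then it has an $\alpha$-compatible assignment. Conversely, such an assignment makes the pair $\beta$-representatively generatable in the limit for every $\beta>\alpha$, and for $\beta=\alpha$ if $\calA$ is finite or a partition.
\item[(2)] If $\calA$ has finite VC dimension, then $(\calH,\calA)$ is representatively generatable in the limit if and only if for every $m\in\N$ it has an $m$-cell compatible assignment with thresholds.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:limit}. Part (1) combines duality with the normalization of \cite{LHJG26}. Part (2) needs a further step. In the uniform setting we discarded all examples outside a cell $C$, but here that may discard witnesses. We instead keep those examples outside $C$ that come early in a fixed ordering of $\calX$. They are few enough for Lemma~\ref{lem:onecell} to apply, and they include any given witness once $|S\cap C|$ is large.

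Let $\calA^{(k)}$ be the collection of all Boolean combinations of at most $k$ groups.

\begin{corollary}[Representing Groups and Representing Intersections]\label{cor:intersections}
Let $\calA$ have finite VC dimension and let $k\in\N$. For every $\calH$ and each of the three notions of generation, $(\calH,\calA)$ is representatively generatable if and only if $(\calH,\calA^{(k)})$ is.
\end{corollary}

\begin{proof}
One direction holds because $\calA\subseteq\calA^{(k)}$. For the other, Fact~\ref{fact:sauer} shows that $r$ members of $\calA^{(k)}$ have only polynomially many atoms in $r$, so $\calA^{(k)}$ has finite VC dimension. The Boolean combinations of $k$ literals of $\calA$ form a finite union of continuous images of $\calL^k$. This family is compact and closed under complementation, so it contains every literal of $\calA^{(k)}$. Hence each $m$-cell $C$ of $\calA^{(k)}$ is a union of at most $2^{mk}$ sets that are $mk$-cells of $\calA$. For any sample $S$ meeting $C$, one of them, say $C'$, has $|S\cap C'|\ge2^{-mk}|S\cap C|$. Applying \eqref{eq:restrict} to $C'$ gives
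\begin{equation}\label{eq:boolean}
\CC_m(\calH,\calA^{(k)})\le2^{mk}\,\CC_{mk}(\calH,\calA),
\end{equation}
and this inequality does not use the VC assumption. Theorems~\ref{thm:cells} and~\ref{thm:nonuniform} now settle the uniform and non-uniform cases.

For the limit, take an $mk$-cell compatible assignment for $\calA$ and multiply its thresholds by $2^{mk}$. The new family $\calF(S,C)$ is contained in the old family $\calF(S,C')$, and $C'\subseteq C$. So the new assignment is $m$-cell compatible for $\calA^{(k)}$, and Theorem~\ref{thm:limit} applies.
\end{proof}

\subsection{Minimal Assumptions for Countable Classes}

\begin{definition}[Self-Representing Set]
A set $L\subseteq\calX$ is \emph{self-representing} if, for every $\alpha>0$, the samples $S\subseteq L$ with $\gap(S,L\setminus S)>\alpha$ have bounded size.
\end{definition}

Finite sets are trivially self-representing. If $\calA$ has finite VC dimension, then Theorem~\ref{thm:cells} applied to $\{L\}$ gives a concrete criterion: \emph{$L$ is self-representing if and only if, for every $m$, the finite sets of the form $L\cap C$ with $C$ an $m$-cell have bounded size.}

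\begin{lemma}\label{lem:single}
If $(\calH,\calA)$ is $\alpha$-representatively generatable in the limit, then each $h\in\calH$ has a constant $t_h$ such that $\gap(S,h\setminus S)\le\alpha+t_h/|S|$ for all samples $S\subseteq h$.
\end{lemma}

\begin{proof}
Let $T$ be $\alpha$-compatible and put $S^+:=S\cup T_h$. Then $h$ is active at $S^+$, so $\cl{S^+}_T\setminus S^+\subseteq h\setminus S$ and $\gap(S^+,h\setminus S)\le\alpha$. Every test satisfies $\E_Sf\le\E_{S^+}f+|T_h|/|S|$, so $t_h=|T_h|$ works.
\end{proof}

\begin{corollary}[Finite and Countable Classes]\label{cor:countable}
Let $\calA$ be arbitrary and $\calH$ countable.
\begin{itemize}
\item[(1)] $(\calH,\calA)$ is representatively non-uniformly generatable if and only if the intersection of every nonempty finite subclass of $\calH$ is self-representing. For finite $\calH$, this also characterizes representative uniform generatability.
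\item[(2)] $(\calH,\calA)$ is representatively generatable in the limit if and only if every $h\in\calH$ is self-representing.
\end{itemize}
\end{corollary}

\begin{proof}
(1) In a finite class $\calH'$, every closure other than $\bot$ is the intersection of one of finitely many subclasses. If all of these are self-representing, then $\WGC_\alpha(\calH',\calA)<\infty$ for all $\alpha$. Sufficiency follows from Theorems~\ref{thm:uniform} and~\ref{thm:nonuniform}. Conversely, a non-uniform generator is uniform on each finite subclass $\calH'$, and $\cl{S}_{\calH'}=\bigcap\calH'$ for all samples $S\subseteq\bigcap\calH'$. By Theorem~\ref{thm:uniform}(1), $\bigcap\calH'$ is self-representing.

(2) Necessity follows from Lemma~\ref{lem:single}. For sufficiency we use the critical languages of \cite{KM24}, in the witness form of \cite{LHJG26}. Fix $\alpha$ and list $\calH$ as $h_1,h_2,\dots$. Let $T_{h_i}$ contain a point of $h_i\setminus h_j$ for each $j<i$ for which one exists, and enlarge it inside $h_i$ until $|T_{h_i}|>\max\{i,\WGC_\alpha(\{h_i\},\calA)\}$. Only finitely many languages are active at a sample $S$. If $h_i$ is the last of them, then $T_{h_i}\subseteq S\subseteq h_j$ for every active $h_j$, which forces $h_i\subseteq h_j$. Thus $\cl{S}_T=h_i$, and the lower bound on $|S|$ gives $\gap(S,h_i\setminus S)\le\alpha$. Theorem~\ref{thm:limit}(1) completes the proof.
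\end{proof}

\begin{remark}[Comparison with Finite Support]\label{rem:support}
The argument of \cite{PRR25} for generation in the limit replaces each example by a new point in the same atom of $\calA$. It works when only finitely many points of $h$ lie in atoms that meet $h$ in a finite set, and we understand finite support in this sense. (The printed definition uses intersections of groups without complements. It is met by the example of Section~1, where generation is impossible, so the atom reading is needed.)

Self-representation is much weaker. Let $\calX=\mathbb Q^p$ and let $\calA$ consist of all halfspaces. Every atom is a single point, so no language has finite support. However, every literal, and hence every cell, contains all rational points of the segment between any two of its points. So if $L\subseteq\mathbb Q^p$ is open, then each $L\cap C$ is infinite or has at most one point. By Corollary~\ref{cor:countable}, every countable class of nonempty open sets is non-uniformly generatable with representation of all halfspaces.
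\end{remark}

\begin{corollary}[Finite Support Does Not Give Non-uniform Generation]\label{cor:separation}
There are a partition $\calA$ and a class $\calH$ of two languages, with finite support under both readings in Remark~\ref{rem:support}, such that $(\calH,\calA)$ is not $\alpha$-representatively non-uniformly generatable for any $\alpha<1$.
\end{corollary}

\begin{proof}
Let $\calX=\N\times\mathbb Z$, $A_i=\{i\}\times\mathbb Z$, $h_1=\{(i,z):z\ge1\}$, and $h_2=\{(i,z):z\le i\}$. Each language meets each part in an infinite set, so finite support holds. The sample $\{i\}\times[i]$ has closure $h_1\cap h_2$, which contains no other point of $A_i$. Thus $\CC_1=\infty$, and $\WGC_\alpha=\infty$ for all $\alpha<1$. A non-uniform generator for a finite class is uniform, so Theorem~\ref{thm:uniform}(1) rules it out.
\end{proof}

We finally ask for the weakest assumption on the groups alone. Call $\calA$ \emph{nearly finite} if there are a finite partition of $\calX$ and a number $k$ such that every group differs from some union of parts in at most $k$ points.

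\begin{theorem}[Dichotomy for Collections of Groups]\label{thm:dichotomy}
If $\calA$ is nearly finite, then $(\calH,\calA)$ is representatively uniformly generatable for every finite $\calH$, and representatively non-uniformly generatable for every countable $\calH$. Otherwise, there is a language $h$ such that $(\{h\},\calA)$ is not $\alpha$-representatively generatable in the limit for any $\alpha<1$.
\end{theorem}

The proof, in Appendix~\ref{app:dichotomy}, uses compactness and Ramsey's theorem to find a language on which the groups cut out either growing finite blocks, as in the counterexample of \cite{PRR25}, or tails, as in Section~1.

\subsection{Barriers to a Cell Characterization for Infinite VC Dimension}

The VC assumption cannot be dropped from Theorem~\ref{thm:cells} or from Corollary~\ref{cor:intersections}. One example shows both.

\begin{lemma}[Necessity of the VC Assumption]\label{lem:barrier}
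For $\calH=\{\calX\}$ there is a countable $\calA$ such that:
\begin{itemize}
\item[(1)] $(\calH,\calA)$ is representatively uniformly generatable;
\item[(2)] $\CC_m(\calH,\calA^{(2)})<\infty$ for all $m$;
\item[(3)] $(\calH,\calA^{(2)})$ is not $\alpha$-representatively generatable in the limit for any $\alpha<1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Take disjoint blocks $Z_1,Z_2,\dots$ with $|Z_n|=n$. The groups are indexed by triples $(n,R,b)$ with $R\subseteq Z_n$ and $b\in\{0,1\}$. A \emph{pattern} is a finite set $P$ of triples such that, for each $n$, at most a quarter of the $2^n$ sets $R\subseteq Z_n$ have both $(n,R,0)$ and $(n,R,1)$ in $P$. Let $\calX$ consist of the points of the blocks and countably infinitely many copies of each pattern. The group $A_{n,R,b}$ consists of $R$ and all copies of all patterns containing $(n,R,b)$.

(1) Fix $\alpha\in(0,1)$ and a sample $S$ with $|S|\ge\alpha^{-3}$. We move the mass of $u_S$ onto $\calX\setminus S$. The mass of a copy of a pattern goes to an unseen copy of the same pattern, which changes no group probability. The mass of $S\cap Z_n$ will go to unseen copies of patterns that contain only triples of the form $(n,\cdot,\cdot)$. So the probability of $A_{n,R,b}$ is affected only by the move for block $n$.

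If $|S\cap Z_n|<\alpha^{-2}$, use the empty pattern. The error is at most $\alpha^{-2}/|S|\le\alpha$. Otherwise, let $p_R:=|S\cap R|/|S\cap Z_n|$, and call $R$ \emph{balanced} if $|p_R-1/2|\le\alpha$. For a uniformly random $R\subseteq Z_n$, the variable $p_R$ has mean $1/2$ and variance $1/(4|S\cap Z_n|)\le\alpha^2/4$. By Chebyshev's inequality, at most a quarter of the sets $R$ are unbalanced. Draw a random set of triples as follows. For balanced $R$, include exactly one of $(n,R,0)$ and $(n,R,1)$, chosen by a fair coin. For unbalanced $R$, include both with probability $p_R$, and otherwise neither. The result is always a pattern, and it contains $(n,R,b)$ with probability within $\alpha$ of $p_R$. Distributing the mass of $S\cap Z_n$ according to this law causes error at most $\alpha$. By Lemma~\ref{lem:duality}, $\WGC_\alpha(\calH,\calA)\le\alpha^{-3}$.

(2) This follows from the last bound, Theorem~\ref{thm:cells}(1), and \eqref{eq:boolean}.

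(3) The function $2^{-n}\sum_{R\subseteq Z_n}\mathbf 1[x\in A_{n,R,0}\cap A_{n,R,1}]$ is a test for $\calA^{(2)}$. It equals $1/2$ on $Z_n$ and is at most $1/4$ elsewhere. Hence, with respect to $\calA^{(2)}$, $\gap(Z_n,\calX\setminus Z_n)\ge1/4$ for all $n$. Now apply Lemma~\ref{lem:single}.
\end{proof}

\section{Discussion and Future Directions}

We have characterized all three notions of representative generation for arbitrary groups. When the groups have finite VC dimension, matching their proportions to every accuracy is equivalent to producing one new valid point in each cell that holds enough examples. Several questions remain.

\paragraph{Sharper Bounds.} For infinitely many overlapping groups, Theorems~\ref{thm:uniform} and~\ref{thm:limit} determine the infimum of the achievable errors, but not whether it is attained. We also do not know whether the logarithmic factors in $M(d,\alpha)$ are needed.

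\paragraph{Computation.} Membership queries do not suffice for representative generation \cite{PRR25}. Theorem~\ref{thm:cells} suggests a stronger oracle, which returns a new valid point of a given cell. How many calls to it are required?

\paragraph{Dynamic Groups.} Our groups are fixed in advance. The time-varying model proposed in \cite{PRR25} is not treated here.

\appendix

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
Let $\gamma$ be the infimum in the statement. For a distribution $\mu$ on $\calX$, the map $B\mapsto\mu(B)=\sum_x\mu(x)\mathbf 1[x\in B]$ is a uniformly convergent sum of continuous functions on $2^\calX$, and so is continuous. Therefore
\[
\|\mu-u_S\|_\calA=\max_{B\in\calL}\bigl(u_S(B)-\mu(B)\bigr).
\]
If $\mu$ is supported on $U$, then every test $f_\nu$ satisfies
\[
\E_Sf_\nu-\sup_Uf_\nu\le\int\bigl(u_S(B)-\mu(B)\bigr)\,d\nu(B)\le\|\mu-u_S\|_\calA .
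\]
Hence $\gap(S,U)\le\gamma$.

For the reverse inequality, fix a nonempty finite $W\subseteq U$. Consider the zero-sum game in which the maximizer picks $B\in\calL$, the minimizer picks $y\in W$, and the payoff is $u_S(B)-\mathbf 1[y\in B]$. Only the trace of $B$ on $S\cup W$ matters, so the game is finite. Against each mixed strategy of the minimizer, some $B$ earns at least $\gamma$. By von Neumann's minimax theorem, the set
\[
N_W:=\{\nu:\ \E_Sf_\nu-f_\nu(y)\ge\gamma\text{ for all }y\in W\}
\]
is nonempty. The Borel probability measures on $\calL$ form a compact space under weak convergence. Each $N_W$ is closed in it, because the sets $\{B\in\calL:x\in B\}$ are clopen. Since $N_W\cap N_{W'}=N_{W\cup W'}$, some $\nu$ lies in every $N_W$. Its test shows that $\gap(S,U)\ge\gamma$.

If $\calA$ is finite, the error is a continuous function of the masses given to the finitely many atoms that meet $U$, so the infimum is attained.

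Finally, let $\calA=\{A_i\}$ be a partition. Let $p_i:=u_S(A_i)$, let $I$ index the parts disjoint from $U$, and let $q\le\infty$ be the number of other parts. For $\beta>0$, a distribution on $U$ with error at most $\beta$ exists if and only if
\begin{equation}\label{eq:partition}
p_i\le\beta\ \text{ for all }i\in I\qquad\text{and}\qquad\sum_{i\in I}p_i\le\beta q .
\end{equation}
This is the calculation in \cite{PRR25}. The conditions are necessary because parts indexed by $I$ receive no mass and every other part gains at most $\beta$. They are sufficient because the mass $\sum_{i\in I}p_i$ can then be spread evenly over finitely many of the other parts, adding at most $\beta$ to each. If \eqref{eq:partition} holds for all $\beta>\alpha$, where $\alpha>0$, then it holds for $\beta=\alpha$. This proves the last claim.
\end{proof}

For a partition, it follows that $\gap(S,U)>\alpha$ exactly when \eqref{eq:partition} fails at $\beta=\alpha$. This remains true for $U=\emptyset$, where $q=0$. With $U=\cl{S}_\calH\setminus S$, the two ways of failing are the two conditions that define the Group Closure dimension in \cite{PRR25}. Thus $\WGC_\alpha=\GC_\alpha$ for partitions.

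\begin{proof}[Proof of Necessity in Theorem~\ref{thm:uniform}]
Let $\gen$ be an $\alpha$-representative uniform generator with sample complexity $n$. Let $S$ be a sample with $|S|\ge n$ and $\cl{S}_\calH\neq\bot$, and let $\sigma$ list $S$. Then $\gen$ is consistent on $\sigma$ with every language containing $S$, so $\gen(\sigma)$ is supported on $\cl{S}_\calH\setminus S$. By Lemma~\ref{lem:duality}, $\gap(S,\cl{S}_\calH\setminus S)\le\alpha$. Hence $\WGC_\alpha(\calH,\calA)<n$.
\end{proof}

\begin{proof}[Proof of Sufficiency in Theorem~\ref{thm:uniform}]
On input $\sigma$, let $S=\set(\sigma)$. If $|S|>\WGC_\alpha(\calH,\calA)$ and $\cl{S}_\calH\ne\bot$, then $\gap(S,\cl{S}_\calH\setminus S)\le\alpha$. Lemma~\ref{lem:duality} then provides a distribution on $\cl{S}_\calH\setminus S$ with error at most $\beta$, and the generator outputs it. This output is consistent with every language containing $S$. In all other cases the generator outputs $u_S$, which has error $0$.
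\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

In this appendix we identify $\calX$ with $\N$. The next lemma follows \cite[Theorem~3.1]{LHJG26}. We search over pairs consisting of an input and one point of the output's support, which keeps the witnesses finite even when the supports are infinite.

\begin{lemma}[Normalization]\label{lem:normal}
Suppose that, for each $h\in\calH$ and each enumeration of $h$, the generator $\gen$ is consistent with $h$ on all but finitely many prefixes. Then there are a witness assignment $T$ and, for each sample $S$, a sequence $\rho(S)$ with $\set(\rho(S))=S$, such that $\gen$ is consistent on $\rho(S)$ with every language active at $S$.
\end{lemma}

\begin{proof}
Fix a list, indexed by $\N$, of all pairs $(\tau,y)$ with $\tau$ a nonempty finite sequence and $y\in\calX$. For a nonempty set $L\subseteq\calX$, a finite sequence $\sigma$, and $j\in\N$, call $(\tau,y)$ an \emph{$(L,\sigma,j)$-error} if
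\begin{itemize}
\item[(a)] $\tau$ properly extends $\sigma$, \ $L\cap[j]\subseteq\set(\tau)\subseteq L$, and $y\in\supp(\gen(\tau))$; and
\item[(b)] $y\notin L\setminus\set(\tau)$.
\end{itemize}
Let $\sigma^L_0$ be the empty sequence. For $j\ge1$, let $(\sigma^L_j,y^L_j)$ be the first $(L,\sigma^L_{j-1},j)$-error in the list, and stop if there is none.

When $L$ is a sample $S$, the process never stops: append a listing of $S$ to the current sequence and take any $y$ in the support of the output. Define $\rho(S)$ to be $\sigma^S_{|S|}$ followed by a listing of $S$.

When $L$ is a language $h\in\calH$, the process must stop. Otherwise the sequences $\sigma^h_j$ would be infinitely many prefixes of one enumeration of $h$, and $\gen$ would be inconsistent on all of them. Let $\sigma^h_k$, with $k\ge0$, be the last sequence defined. Choose a finite $T_h\subseteq h$ with $|T_h|>k$ that contains $\set(\sigma_k^h)$, contains $h\cap[k+1]$, and contains every $y\in h$ that is the second entry of a pair listed before one of $(\sigma^h_1,y^h_1),\dots,(\sigma^h_k,y^h_k)$.

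Now let $T_h\subseteq S\subseteq h$, so that $S\cap[j]=h\cap[j]$ for $j\le k+1$. We show by induction that $\sigma^S_j=\sigma^h_j$ for $j\le k$. Suppose $\sigma^S_{j-1}=\sigma^h_{j-1}=\sigma$. The pair $(\sigma^h_j,y^h_j)$ is an $(S,\sigma,j)$-error, since $\set(\sigma^h_j)\subseteq S\subseteq h$. Suppose that some $(S,\sigma,j)$-error $(\tau,y)$ is listed earlier. It satisfies (a) for $h$ but is not an $(h,\sigma,j)$-error, so $y\in h\setminus\set(\tau)$. Then $y\in T_h\subseteq S$, which contradicts (b) for $S$. This completes the induction.

Since $|S|>k$, the sequence $\rho(S)$ properly extends $\sigma^h_k$. Moreover, $h\cap[k+1]\subseteq\set(\rho(S))\subseteq h$. As there is no $(h,\sigma^h_k,k+1)$-error, the support of $\gen(\rho(S))$ lies in $h\setminus S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(1)]
Apply Lemma~\ref{lem:normal} to an $\alpha$-representative generator in the limit. If some language is active at $S$, then $\gen(\rho(S))$ is supported on $\cl{S}_T\setminus S$ and is within $\alpha$ of $u_S$. By Lemma~\ref{lem:duality}, $T$ is $\alpha$-compatible.

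Conversely, let $T$ be $\alpha$-compatible and let $S$ be the set of examples seen. If some language is active at $S$, output a distribution on $\cl{S}_T\setminus S$ with error at most $\beta$, which exists by Lemma~\ref{lem:duality}. Otherwise output $u_S$. Along any enumeration of $h$, all of $T_h$ eventually appears. From then on $h$ is active, so every output is consistent.
\end{proof}

\begin{proof}[Proof of Necessity in Theorem~\ref{thm:limit}(2)]
Fix $m\in\N$. By part (1) there is a $\frac1{3m}$-compatible assignment $T$. Set $n_h:=2m\cdot\max(T_h\cup\{1\})$. Let $S$ be a sample and $C$ an $m$-cell with $\calF(S,C)\ne\emptyset$. Put $q:=|S\cap C|\ge1$ and
\[
S':=(S\cap C)\cup\{x\in S:x\le q/(2m)\}.
\]
If $h\in\calF(S,C)$, then every element of $T_h$ lies in $S$ and is at most $q/(2m)$. So $h$ is active at $S'$. In particular, $U:=\cl{S'}_T\setminus S'$ is defined, and $\gap(S',U)\le\frac1{3m}$.

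We also have $|S'\setminus C|\le q/(2m)\le|S'|/(2m)$. If $C$ were disjoint from $U$, then Lemma~\ref{lem:onecell} would give $\gap(S',U)\ge\frac1{2m}$, a contradiction. So there is a point $y\in C\cap U$. It belongs to every member of $\calF(S,C)$. It is not in $S$, because $S\cap C\subseteq S'$. Thus $T$ with thresholds $n_h$ is $m$-cell compatible.
\end{proof}

\begin{proof}[Proof of Sufficiency in Theorem~\ref{thm:limit}(2)]
Let $d\ge1$ bound the dual VC dimension. Fix $\alpha\in(0,1)$, and let $m=m(d,\alpha)$ and $M=M(d,\alpha)$. Take an $m$-cell compatible $T$ with thresholds $n_h$. Enlarge each $T_h$ to a finite $T'_h\subseteq h$ with $|T'_h|\ge Mn_h$.

Consider a sample $S$ at which some language is active under $T'$, and let $U:=\cl{S}_{T'}\setminus S$. Each such language has $n_h\le|S|/M$, so their thresholds have a maximum $n\le|S|/M$. If an $m$-cell $C$ has $|S\cap C|\ge n$, then all of these languages belong to $\calF(S,C)$, so $C$ meets $U$. Lemma~\ref{lem:key} with $c=n-1$ gives $\gap(S,U)\le\alpha$. Hence $T'$ is $\alpha$-compatible. Since $\alpha$ was arbitrary, part (1) completes the proof.
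\end{proof}

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

\begin{proof}[Proof when $\calA$ is nearly finite]
Fix the partition and the number $k$ from the definition. By Corollary~\ref{cor:countable}, it is enough to show that every infinite $L\subseteq\calX$ is self-representing. Let $c<\infty$ be the number of points of $L$ in parts that meet $L$ in a finite set. For a sample $S\subseteq L$, choose $S'\subseteq L\setminus S$ and a bijection from $S$ to $S'$ that keeps all but at most $c$ points in their own parts. Any union of parts contains the same number of points of $S$ as of $S'$, up to an error of $c$. A group differs from such a union in at most $k$ points, each of which lies in at most one of $S$ and $S'$. Therefore
\[
\gap(S,L\setminus S)\le\|u_{S'}-u_S\|_\calA\le(c+k)/|S|. \qedhere
\]
\end{proof}

\begin{proof}[Proof when $\calA$ is not nearly finite]
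We construct a language $h$ with arbitrarily large samples $S\subseteq h$ such that $\gap(S,h\setminus S)=1$. Lemma~\ref{lem:single} then rules out every $\alpha<1$.

\paragraph{Step 1: A sequence of literals.} Choose groups $A_1,A_2,\dots$ with $|A_i\triangle A_j|>j$ for all $i<j$. A suitable $A_j$ always exists, since otherwise the atoms of $A_1,\dots,A_{j-1}$ and the number $k=j$ would show that $\calA$ is nearly finite. Pass to a subsequence that converges in $2^\calX$ to a set $A_\infty$. By the triangle inequality, for each $k$ only finitely many $j$ have $|A_j\triangle A_\infty|\le k$. So, along a further subsequence, either $|A_j\setminus A_\infty|$ or $|A_\infty\setminus A_j|$ tends to infinity, where infinite values are allowed. In the second case, replace all of the sets by their complements. We obtain literals $A_j$ such that the sets $E_j:=A_j\setminus A_\infty$ satisfy $|E_j|\to\infty$, and each point lies in only finitely many $E_j$.

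\paragraph{Step 2: Homogeneous blocks.} We choose indices $i_1<i_2<\cdots$ and blocks $Z_j\subseteq E_{i_j}$ with $|Z_j|=j$. At stage $j$, take $i_j$ so large that $E_{i_j}$ is disjoint from $Z_1,\dots,Z_{j-1}$ and has at least $j2^{j-1}$ points. By the pigeonhole principle, $j$ of its points lie in one atom of $E_{i_1},\dots,E_{i_{j-1}}$. Let these points form $Z_j$. The blocks are pairwise disjoint, and for $l<j$ the block $Z_j$ is either disjoint from $E_{i_l}$ or contained in it.

By Ramsey's theorem, there is an infinite $J\subseteq\N$ such that the same alternative holds for all pairs $l<j$ in $J$. Let $h:=\bigcup_{j\in J}Z_j$. Since $h$ is disjoint from $A_\infty$, we have $h\cap A_{i_j}=h\cap E_{i_j}$ for all $j$.

\paragraph{Step 3: Samples with gap one.} Under the first alternative, $h\cap A_{i_j}=Z_j$ for all $j\in J$. Under the second, $h\setminus A_{i_j}=\bigcup_{l\in J,\,l<j}Z_l$ for all $j\in J$. In both cases there are arbitrarily large finite sets of the form $S=h\cap B$ with $B$ a literal. The indicator of $B$ is a test that equals $1$ on $S$ and $0$ on $h\setminus S$, so $\gap(S,h\setminus S)=1$.
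\end{proof}

\end{document}
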